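# A short proof of generic nondifferentiability at a point of minimum for minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the problems $\max\{f(x),g(x)\}\to\min$, $x\in R^n$, where $f,g\in C^1(R^n)$ and $\max\{f,g\}$ tends to infinity at infinity, with the topology of uniform convergence of functions and gradients. Zaslavski proved that the problems having no solution $z$ with $f(z)=g(z)$ and $\nabla f(z)=\nabla g(z)$ form an open dense set, both among all these problems and among those having a solution at which $f=g$. We give a short, self-contained proof of this theorem, based on one explicit perturbation supported in a small ball.

**Keywords** Bump function · Generic property · Minimax problem · Open dense set

**Mathematics Subject Classification (2000)** 49J35 · 54E52

## 1 Introduction

Let $f,g:R^n\to R^1$ be continuously differentiable, and let $z$ solve the minimax problem

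$$\max\{f(x),g(x)\}\to\min,\quad x\in R^n .$$

If $f(z)=g(z)$, then the objective function is differentiable at $z$ exactly when $\nabla f(z)=\nabla g(z)$. Answering a question of A. M. Rubinov, Zaslavski [8] proved that this coincidence is exceptional when the objective function tends to infinity at infinity. As recounted in [8], he had earlier treated the case $n=1$ [5,7] and the case of convex $f$ [6]. Our purpose is to simplify the proof of the general result, Theorem 1.1 below.

The difficulty is to separate the two gradients while keeping the solution on the set where the two functions agree. Transversality arguments, such as those used in [1] to show that kinks are generically regular, do not by themselves control where the solution lies. The only previous proof of the general theorem that we know is that of [8], which makes three successive perturbations at three scales. The first makes the solution unique, the second makes both functions quadratic near it, and the third tilts them in opposite directions. All three preserve the optimal value, and after each one it must be shown that no competing solution has appeared.

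We lower the optimal value instead. Points outside the perturbed ball then cannot compete. Inside the ball it is enough to control one of the two functions, and the other can be tilted freely. A single perturbation now suffices, and uniqueness of the solution follows from one identity, (2.6).

From [8] we keep the reduction to a closedness statement and a local perturbation, the aim of making the solution unique, the linear tilt, and the use of the mean value theorem to estimate a cut-off function times $g$. Forcing a minimum by means of a bump function is a familiar device from variational principles; see [3,4]. No result of these papers is assumed below.

We use the setting of [8], with $n\ge1$ arbitrary. Write $|\cdot|$ for the Euclidean norm, $B(r)=\{x\in R^n:|x|\le r\}$, $x_1$ for the first coordinate of $x$, and $e_1=(1,0,\dots,0)$. For $u\in C^1(R^n)$ put

$$\|u\|_1=\sup\{|u(x)|,\ |\nabla u(x)|:\ x\in R^n\}\in[0,\infty].$$

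Let $\mathcal M$ consist of the pairs $(f,g)$ of functions in $C^1(R^n)$ with

$$\lim_{|x|\to\infty}\max\{f(x),g(x)\}=\infty. \tag{1.1}$$

It carries the metric $d=\tilde d/(1+\tilde d)$, where $\infty/\infty=1$ and

$$\tilde d((f_1,g_1),(f_2,g_2))=\max\{\|f_1-f_2\|_1,\ \|g_1-g_2\|_1\}.$$

Thus $d\to0$ if and only if $\tilde d\to0$. A pair $(f,g)\in\mathcal M$ belongs to $\mathcal M_0$ if some $x\in R^n$ satisfies

$$f(x)=g(x)=\inf(\max\{f,g\}). \tag{1.2}$$

It belongs to $G\subset\mathcal M_0$ if some $x\in R^n$ satisfies both (1.2) and

$$\nabla f(x)=\nabla g(x). \tag{1.3}$$

The following fact appears in [5,8]. We include its proof.

**Proposition 1.1** *The set $G$ is closed in $(\mathcal M,d)$.*

*Proof* Let $(f_k,g_k)\in G$ converge to $(f,g)\in\mathcal M$, so that $\delta_k=\tilde d((f_k,g_k),(f,g))\to0$. Let $z_k$ satisfy (1.2) and (1.3) for $(f_k,g_k)$. The function $h=\max\{f,g\}$ differs from $\max\{f_k,g_k\}$ by at most $\delta_k$ everywhere. Hence

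$$h(z_k)\le\inf(h)+2\delta_k,\qquad |f(z_k)-g(z_k)|\le2\delta_k,\qquad |\nabla f(z_k)-\nabla g(z_k)|\le2\delta_k .$$

By the first inequality and (1.1), the sequence $\{z_k\}$ has a cluster point. By continuity, this point satisfies (1.2) and (1.3) for $(f,g)$. ∎

**Theorem 1.1** (Zaslavski [8]) *The set $\mathcal M_0\setminus G$ is open and dense in $(\mathcal M_0,d)$, and the set $\mathcal M\setminus G$ is open and dense in $(\mathcal M,d)$.*

## 2 Proof of Theorem 1.1

We begin with a special case of the classical necessary condition for a minimax [2].

**Lemma 2.1** *If $(f,g)\in\mathcal M$ and $x$ satisfies (1.2) and (1.3), then $\nabla f(x)=\nabla g(x)=0$.*

*Proof* If the common gradient $v$ were nonzero, both $f(x-tv)$ and $g(x-tv)$ would be less than $f(x)=g(x)$ for small $t>0$. This contradicts (1.2). ∎

Both openness assertions of Theorem 1.1 follow from Proposition 1.1. Since $\mathcal M_0\setminus G\subset\mathcal M\setminus G$, both density assertions follow once every pair in $G$ is shown to be a limit of pairs in $\mathcal M_0\setminus G$. The next proposition does this.

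**Proposition 2.1** *For every $(f,g)\in G$ and every $\varepsilon>0$ there is $(\tilde f,\tilde g)\in\mathcal M_0\setminus G$ with $\tilde d((\tilde f,\tilde g),(f,g))\le9\varepsilon$.*

*Proof* Translating the variable and subtracting a common constant from both functions preserve $\tilde d$, $\mathcal M_0$ and $G$. By Lemma 2.1 we may therefore assume that

$$f(0)=g(0)=0,\qquad \nabla f(0)=\nabla g(0)=0,\qquad \max\{f,g\}\ge0\ \text{ on }R^n. \tag{2.1}$$

Choose $r\in(0,1]$ such that $|\nabla g|<\varepsilon$ on $B(r)$. By the mean value theorem,

$$|g|<\varepsilon r\quad\text{on }B(r). \tag{2.2}$$

The function $\phi(x)=\big(\max\{1-|x|^2/r^2,\,0\}\big)^2$ belongs to $C^1(R^n)$, vanishes outside $B(r)$, and satisfies

$$\phi(0)=1,\qquad \nabla\phi(0)=0,\qquad 0\le\phi(x)<1\ \text{ for }x\ne0,\qquad |\nabla\phi|\le4/r. \tag{2.3}$$

Define

$$\tilde f(x)=f(x)+\varepsilon(x_1-r)\,\phi(x),\qquad \tilde g(x)=g(x)-(g(x)+\varepsilon r)\,\phi(x). \tag{2.4}$$

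This pair agrees with $(f,g)$ outside $B(r)$, so it belongs to $\mathcal M$.

Each of the two perturbations has the form $\pm u\phi$, where $|u|\le2\varepsilon r$ and $|\nabla u|\le\varepsilon$ on $B(r)$. Hence, everywhere in $R^n$,

$$|u\phi|\le2\varepsilon,\qquad |\nabla(u\phi)|\le\varepsilon+2\varepsilon r\cdot\frac4r=9\varepsilon .$$

This is the required bound on $\tilde d$.

By (2.1), (2.3) and (2.4),

$$\tilde f(0)=\tilde g(0)=-\varepsilon r,\qquad \nabla\tilde f(0)=\varepsilon e_1\ne0=\nabla\tilde g(0). \tag{2.5}$$

If $|x|>r$, then $\max\{\tilde f(x),\tilde g(x)\}=\max\{f(x),g(x)\}\ge0>-\varepsilon r$. If $0<|x|\le r$, then (2.2) and (2.3) give

$$\tilde g(x)+\varepsilon r=(1-\phi(x))\,(g(x)+\varepsilon r)>0. \tag{2.6}$$

Thus $0$ is the only point of minimum of $\max\{\tilde f,\tilde g\}$. By (2.5), the two functions agree at this point and their gradients do not. Therefore $(\tilde f,\tilde g)\in\mathcal M_0\setminus G$. This proves Proposition 2.1, and with it Theorem 1.1. ∎

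## References

1. Baumgärtner, L., Bethke, F., Shyshkanova, G., Walther, A.: How stringent is the linear independence kink qualification in abs-smooth optimization? arXiv:2412.09175 (2024)
2. Demyanov, V.F., Malozemov, V.N.: Introduction to Minimax. Dover, New York (1990)
3. Deville, R., Godefroy, G., Zizler, V.: A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions. J. Funct. Anal. **111**, 197–212 (1993)
4. Ekeland, I., Lebourg, G.: Generic Fréchet-differentiability and perturbed optimization problems in Banach spaces. Trans. Amer. Math. Soc. **224**, 193–216 (1976)
5. Zaslavski, A.J.: Nondifferentiability of a cost function at a point of minimum in minimax problems. Optimization **54**, 507–516 (2005)
6. Zaslavski, A.J.: Genericity and minimax optimization. Math. Inequal. Appl. **8**, 717–726 (2005)
7. Zaslavski, A.J.: On generic nondifferentiability of maximum type functions at a point of minimum. Pac. J. Optim. **3**, 213–224 (2007)
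8. Zaslavski, A.J.: Nondifferentiability of an objective function at its point of minimum for most minimax problems. J. Glob. Optim. **44**, 423–432 (2009)
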